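\documentclass[11pt,letterpaper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\regret}{\mathsf{regret}}
\newcommand{\rh}{\hat r}

\begin{document}
\title{One Order for All Tails: Choosing between Optimism and Pessimism\\
in Inference-Time Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized inference-time alignment ranges from optimistic rules (KL, Tsallis order $\alpha=1$) to pessimistic ones ($\chi^2$, $\alpha=2$). It has been proposed that the order should follow the tail of each prompt's proxy rewards. For single-turn selection with rewards in $[0,1]$, we determine the best order in two regimes, and in neither does it depend on that tail.
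First, if the temperature is tuned for true reward on each prompt, the attainable true reward is nondecreasing in $\alpha$ for \emph{every} reference policy, proxy and true reward. In the same sense, $\chi^2$ dominates a differentiable, strictly convex $f$-divergence on all finite response sets exactly when $f'$ is concave.
Second, if all prompts share one temperature and the reward error on each has $L^p$ norm at most a known $\epsilon$, the right order is $1+1/p$, and not the H\"older conjugate of $p$. For $p=2$, order $3/2$ keeps the worst-case regret (the shortfall from reward one) within a factor $5/4$ of minimax for every proxy distribution. With any finite number of candidates the factor is at most $3.02$. Every other order in $[1,\infty)$ loses a power of $1/\epsilon$; for $\chi^2$ the loss is $\Theta(\epsilon^{-1/4})$.
\end{abstract}

\section{Introduction}
Inference-time alignment draws candidates from a reference language model and uses a reward model to choose among them. Taking the highest score, as in Best-of-$N$ \citep{stiennon}, invites reward hacking \citep{gao}, so the choice is often regularized. KL regularization gives the exponential weights of soft Best-of-$N$ (\texttt{sBoN}) \citep{verdun}. The $\chi^2$ divergence gives the linear weights of Inference-Time Pessimism (\texttt{ITP}) \citep{itp}.

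\citet{bot} join these two rules by the Tsallis divergences of order $\alpha\in[1,2]$ and ask which order a prompt should receive. From expansions of a regret upper bound, they argue for optimism when the proxy reward has a light tail and pessimism when it has a heavy one. Their method, Best-of-Tails (\texttt{BoT}), estimates the tail index and maps it to an order by a rule they describe as heuristic. This leaves open what the best order is.

The question has two forms, depending on how the temperature is set. In \S~\ref{sec:tuned}, each regularizer receives its best temperature on the prompt at hand. We prove that the Tsallis family is then totally ordered: a higher order attains at least the true reward of a lower one, with no assumption on the tail or the reward error. Tuned $\chi^2$ regularization is therefore never worse than tuned KL regularization. We characterize the $f$-divergences that it dominates. In the tail model of \citet{bot} we compute the exact price of optimism, which vanishes for heavy tails and grows without bound for light ones.

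In \S~\ref{sec:shared}, one regularizer and one temperature must serve all prompts, as in the usual RLHF objective. Given a per-prompt error bound $\E\,\Phi(|\rh-r^*|)\le1$ with $\Phi$ convex, we show that $\Phi$ itself should be the re-weighting function. The resulting policy is within a factor two of minimax regret for every proxy distribution on $[0,1]$. Conversely, an $f$-divergence with a constant-factor guarantee must agree with this one up to constants, over a range of density ratios that we specify. For $L^p$ error this singles out
\[
\alpha=1+1/p .
\]
The interval $(1,2]$ explored by \texttt{BoT} is thus the right one, but the position in it is set by the moments of the reward \emph{error}. In particular, squared error calls for $\alpha=3/2$ when the temperature is shared.

We close in \S~\ref{sec:final} with limitations. All proofs are in Appendix~\ref{app}.

\section{Regularized Selection and Its Regret}\label{sec:setup}
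Fix a prompt $x$, write $\mu=\pi_{\textsf{ref}}(\cdot|x)$, and let $\E$ and $\|\cdot\|_p$ refer to $\mu$. The proxy $\rh$ and the true reward $r^*$ are measurable with values in $[0,1]$. We write $r_{\max}$ for the essential supremum of $\rh$, and $\xi=|\rh-r^*|$ for the error. A policy $\pi$ is given by its weight $w=d\pi/d\mu$, and
\[
J_r(\pi)=\E[wr],\qquad \regret(\pi)=1-J_{r^*}(\pi).
\]
This equals the regret of \citet{bot} when some response, however improbable, has true reward one. Otherwise it is an upper bound on theirs.

\textbf{Regularized policies.}
A \emph{generator} is a lower semicontinuous convex function $f$ on $[0,\infty)$ with $f(1)=0$ that is finite on $(0,\infty)$ and has a strictly increasing derivative there. At temperature $\lambda>0$, the $f$-regularized policy maximizes $J_{\rh}(\pi)-\lambda\E f(w)$. For $1<\alpha<\infty$, the Tsallis generator $f(w)=(w^\alpha-1)/\alpha$ gives (Lemma~\ref{lem:link})
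\begin{equation}\label{eq:tsallis}
w=\Big(\frac{[\rh-t]_+}{\lambda}\Big)^{\gamma},\qquad \gamma=\frac1{\alpha-1},
\end{equation}
where $t$ is determined by $\E w=1$. As $\lambda$ varies, $t$ sweeps $(-\infty,r_{\max})$. Order $1$ means KL regularization, with $w\propto e^{\rh/\lambda}$. Order $\infty$ means the threshold rules $w\propto\one\{\rh>t\}$ with $t<r_{\max}$, which are quantilizers \citep{taylor}.

Our temperature differs from that of \citet{bot} by a constant depending on $\alpha$. The weights $\exp_\alpha(\rh/\lambda)$ in their algorithm are, once normalized, the members of Eq.~\eqref{eq:tsallis} with $t<0$. We study the whole regularization path.

\textbf{Choice of the divergence.}
Many $f$-divergences have been proposed for alignment \citep{fdpo}. The comparisons closest to ours use worst-case bounds, separating examples or tail assumptions. KL regularization can fail under heavy-tailed error \citep{kwa}, while $\chi^2$ and R\'enyi penalties give stronger control \citep{chipo,laidlaw,zhang}. \citet{sriraman} give instances on which a top-quantile rule has far smaller win-rate regret than \texttt{ITP}. Theorem~\ref{thm:order} orders the Tsallis regularizers on every instance.

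\textbf{Choice of the temperature.}
\citet{khalaf} tune selection rules against true reward, which motivates \S~\ref{sec:tuned}. Under $L^2$ error $\epsilon$, \citet{itp} show that \texttt{ITP} is within $O(\epsilon\sqrt C)$ of a comparator with coverage $C=\E w^2$, and that this rate is optimal in the worst case. Their temperature is of order $\epsilon/\sqrt C$, so it depends on the coverage.

The pairing of $L^2$ error with $\chi^2$ comes from the duality between regularization and reward uncertainty \citep{husain}. Exact duality gives a square-root penalty \citep{laidlaw}. Applied to each prompt, that penalty amounts to $\chi^2$ with a temperature that changes with the proxy distribution. We ask in \S~\ref{sec:shared} which divergence needs no such change.

\textbf{Borrowed tools.}
The integral identities behind Theorem~\ref{thm:order} are classical in the theory of multiply monotone functions \citep{williamson}. The case of order $\infty$ is the layer-cake formula. The quantity optimized in Proposition~\ref{prop:beta} is the reciprocal of the moment and Chernoff tail bounds compared by \citet{pinelis}. For $p=2$, the finite-sample rule of \S~\ref{sec:impl} is the $1.5$-entmax map of \citet{entmax}; what we add is its temperature and its regret guarantee.

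\section{Reward Tails under a Tuned Temperature}\label{sec:tuned}
Let $V_\alpha$ be the supremum of $J_{r^*}$ over the policies of order $\alpha$. This is the peak of the over-optimization curve. Define $V_f$ in the same way for a generator $f$.

\subsection{Ordering the Regularizers}
\begin{thm}\label{thm:order}\leavevmode
\begin{enumerate}
\item[(i)] Let $1\le\alpha<\alpha'\le\infty$. For every $\mu$ and $\rh$, each policy of order $\alpha$ is a mixture of policies of order $\alpha'$. Hence $V_\alpha\le V_{\alpha'}$ for every $r^*$.
\item[(ii)] A generator $f$ satisfies $V_f\le V_2$ for all finitely supported $\mu$, all $\rh$ and all $r^*$ if and only if $f'$ is concave.
\end{enumerate}
\end{thm}

The condition in (ii) holds for both directions of KL, for Jensen--Shannon, for squared Hellinger, and for the KL$+\chi^2$ penalty of \citet{chipo}.

Part (i) also applies when $\mu$ is the empirical distribution of $N$ candidates. Whatever order in $[1,2]$ \texttt{BoT} computes from their scores, its output has exactly the law of \texttt{ITP} at a random temperature drawn using the same scores. Any gain from adapting the order is therefore available from adapting the temperature. This does not contradict the expansions of \citet{bot}, which compare upper bounds at a common temperature.

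\subsection{Light vs.\ Heavy Tails: What Does Optimism Cost?}
The tail cannot reverse the ordering, but it controls the size of the differences. We use the model of \citet{bot}:
\begin{equation}\label{eq:beta}
U=1-\rh,\qquad \mu(U\le u)=u^{\beta}\quad(0\le u\le1),\qquad \beta=1/\kappa .
\end{equation}
Large $\kappa$ is called heavy-tailed, and small $\kappa$ light-tailed.

\begin{prop}\label{prop:beta}
Under Eq.~\eqref{eq:beta}, the largest constant $\rho$ such that $V_\alpha\ge\rho V_\infty$ for all $r^*$ is
\[
\rho(1,\kappa)=\frac{\beta^\beta e^{-\beta}}{\Gamma(\beta+1)},\qquad
\rho(\alpha,\kappa)=\frac{\Gamma(\beta+\gamma+1)}{\Gamma(\beta+1)\Gamma(\gamma+1)}\,
\frac{\beta^\beta\gamma^\gamma}{(\beta+\gamma)^{\beta+\gamma}}\quad(1<\alpha<\infty).
\]
Moreover, for each $\kappa<1$ there is a binary $r^*$ with $\|\xi\|_2\le2\kappa$ for which
\[
V_1\le\sqrt\kappa\,\log(1/\kappa)\qquad\text{and}\qquad V_2\ge1-2\kappa\log(e/\kappa).
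\]
\end{prop}

\begin{itemize}
\item \textbf{Heavy tails make the order irrelevant.} As $\kappa\to\infty$, $\rho(1,\kappa)\to1$. All orders then have nearly the same peak, uniformly over $r^*$.
\item \textbf{Light tails penalize optimism.} We always have $\rho(2,\kappa)=(1+\kappa)^{-1/\kappa}\ge1/e$, whereas $\rho(1,\kappa)\le\sqrt{\kappa/(2\pi)}$ by Stirling's bound. As $\kappa\to0$, the accuracy of tuned \texttt{ITP} can tend to one while that of tuned \texttt{sBoN} tends to zero.
\end{itemize}

\section{One Regularizer for All Tails}\label{sec:shared}
Tuning on each prompt requires true rewards. We now fix the regularizer and temperature in advance, using only a bound on the error.

Let $\Phi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing with $\Phi(0)=0$, and set $\Phi=0$ on negative arguments. Define the worst-case and minimax regrets
\[
R(\pi)=\sup\{\regret(\pi):\ \E\,\Phi(\xi)\le1\},\qquad R^*=\inf_\pi R(\pi),
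\]
where the supremum is over $r^*$. The choice $\Phi(z)=(z/\epsilon)^p$, with $1\le p<\infty$, expresses $\|\xi\|_p\le\epsilon$. The benchmark $R^*$ belongs to the particular pair $(\mu,\rh)$, so it allows any adaptation to the tail.

Let $v$ be the unique solution of
\begin{equation}\label{eq:level}
\E\,\Phi(\rh-v)=1,
\end{equation}
and let $\pi_\Phi$ be the policy with weight $w=\Phi(\rh-v)$. It is the regularized policy, at temperature one, for the generator with derivative $\Phi^{-1}$. This generator does not depend on the prompt. For $L^p$ error, $\pi_\Phi$ is the Tsallis policy with $\alpha=1+1/p$ and $\lambda=\epsilon$.

\begin{thm}\label{thm:main}
For every $\mu$ and $\rh$,
\[
R(\pi_\Phi)\le(1+c_\Phi)\,R^*,\qquad
c_\Phi=\sup_{0<z<y}\frac{\Phi(z)\,(y-z)}{z\,\Phi(y)}\le1 .
\]
For $L^p$ error, $c_\Phi=\frac1p(1-\frac1p)^{p-1}$, with $0^0=1$. In particular, under $L^2$ error the policy of order $3/2$ at temperature $\epsilon$ has worst-case regret at most $\frac54R^*$.
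\end{thm}

The reason is that Eq.~\eqref{eq:level} has two meanings. It normalizes the policy. It also says that the error budget is just enough to flatten all rewards above $v$, so no policy can guarantee more than $[v]_+$. Normalization therefore finds the level that a tail estimate would be used to locate.

The theorem also gives a coverage bound with a temperature that does not involve the coverage.

\begin{cor}\label{cor:coverage}
Let $\pi$ have order $3/2$ and temperature $\epsilon$ on every prompt.
\begin{enumerate}
\item[(i)] On a prompt with $\|\xi\|_2\le\epsilon$, every comparator $\pi^\circ$ with coverage $C$ satisfies
$\regret(\pi)\le\frac54\big(\regret(\pi^\circ)+2\epsilon\sqrt C\big)$.
\item[(ii)] Suppose only that the average of $\|\xi\|_2^2$ over prompts is at most $\epsilon^2$. If each prompt has a zero-regret policy with coverage at most $C$, then the average regret of $\pi$ is at most $4\epsilon\sqrt C$.
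\end{enumerate}
\end{cor}

\subsection{Why No Other Order Works}
A regularizer with a fixed temperature is \emph{$K$-competitive} if its policy satisfies $R(\pi)\le KR^*$ for every $(\mu,\rh)$. Both the regularizer and the temperature may depend on $\Phi$. For $L^p$ error, let $K_\alpha(\epsilon)$ be the infimum of such $K$ over all temperatures at order $\alpha$.

\begin{thm}\label{thm:unique}\leavevmode
\begin{enumerate}
\item[(i)] Let a generator $f$ at temperature one be $K$-competitive, even if only on prompts with two responses. Then
\[
\frac{\Phi^{-1}(W)}{4K}\le f'(W)-f'(\tfrac12)\le8K\,\Phi^{-1}(W)
\quad\text{whenever}\quad 4K\Phi^{-1}(1)\le\Phi^{-1}(W)<\frac1{8K}.
\]
\item[(ii)] Consider $L^p$ error with $0<\epsilon\le\frac12$. For $1<\alpha<\infty$ and $\tau=p(\alpha-1)$,
\[
K_\alpha(\epsilon)\asymp\epsilon^{-\frac12\left(1-\min\{\tau,\,1/\tau\}\right)}.
\]
For KL, $K_1(\epsilon)\gtrsim(\epsilon\log(1/\epsilon))^{-1/2}$. The implied constants depend only on $\alpha$ and $p$.
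\item[(iii)] Consider $L^p$ error and any two prompts satisfying Eq.~\eqref{eq:beta} with different indices $\kappa$. If $\alpha\in[1,\infty)$ and $\alpha\ne1+1/p$, no common temperature $\lambda(\epsilon)$ keeps $R(\pi)/R^*$ bounded on both as $\epsilon\to0$.
\end{enumerate}
\end{thm}

Under squared error, KL thus loses a factor of at least $\epsilon^{-1/2}$ up to logarithms, and $\chi^2$ loses a factor of order $\epsilon^{-1/4}$. The order midway between them loses at most $5/4$. Part (iii) shows that uniqueness already holds in the tail model of \citet{bot}. There, order $\alpha$ requires
\begin{equation}\label{eq:temp}
\lambda\asymp\epsilon^{(\kappa+\alpha-1)/(\kappa+1/p)},
\end{equation}
and $\kappa$ cancels exactly when $\alpha=1+1/p$.

\subsection{Practical Implementation}\label{sec:impl}
Algorithm~\ref{alg} solves Eq.~\eqref{eq:level} on the sampled candidates. For $p=2$, it samples from the $1.5$-entmax of the scores $2r_i/(\epsilon\sqrt N)$. It has no tail estimator, cutoff or pivot.

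\begin{algorithm}[h]
\caption{Selection with error-matched weights}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} reference $\mu$, proxy $\rh$, error function $\Phi$, sample count $N$.
\STATE Draw $y_1,\dots,y_N$ independently from $\mu$ and set $r_i=\rh(y_i)$.
\STATE Find $v_N$ with $\sum_i\Phi(r_i-v_N)=N$.
\STATE {\bfseries Return} $y_i$ with probability $\Phi(r_i-v_N)/N$.
\end{algorithmic}
\end{algorithm}

Let $R_N^*$ be the minimax regret among all rules that return one of $N$ independent draws from $\mu$. These rules may know $\mu$ and $\rh$.

\begin{prop}\label{prop:finite}
Let $b_\Phi=\sup_{z>0}\Phi^{-1}(2z)/\Phi^{-1}(z)\le2$. For every $N\ge1$, $\mu$ and $\rh$, the worst-case regret of Algorithm~\ref{alg} is at most $(1+c_\Phi)(1+b_\Phi)R_N^*$. For $L^2$ error the factor is $\frac54(1+\sqrt2)<3.02$.
\end{prop}

\section{Final Remark}\label{sec:final}
\textbf{Limitations.}
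Our results concern single-turn selection with bounded rewards and unrestricted policies. Theorem~\ref{thm:order} compares peaks on one prompt and does not say how to locate them. The competitive ratios of \S~\ref{sec:shared} assume a known per-prompt error bound and measure regret from reward one. Against a suboptimal comparator, Corollary~\ref{cor:coverage} has leading constant $5/4$, whereas the bound of \citet{itp} has leading constant one. We have run no experiments.

\textbf{Future directions.}
With its median pivot, \texttt{BoT} gives the median prompt order $3/2$. Comparing it with that fixed order would show how much of its empirical gain comes from tail estimation. It also remains to find the smallest ratio attainable by any fixed divergence, and to treat multi-turn interaction with random transitions.

\appendix
\section{Omitted Proofs}\label{app}
We begin with two lemmas.

\begin{lem}\label{lem:link}
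Let $\phi$ be an increasing homeomorphism of $[0,\infty)$, extended by zero to negative arguments. There is a unique $t$ with $\E\phi(\rh-t)=1$, and $t<r_{\max}$. The weight $\phi(\rh-t)$ maximizes $J_{\rh}(\pi)-\E f(w)$ for $f(w)=\int_1^w\phi^{-1}$.
\end{lem}
\begin{proof}
On $(-\infty,r_{\max}]$, the map $t\mapsto\E\phi(\rh-t)$ decreases continuously and strictly from $\infty$ to $0$. Since $\E w=1$, the objective equals $t+\E[w(\rh-t)-f(w)]$. The integrand is maximized over $w\ge0$ at $\phi(\rh-t)$.
\end{proof}

Taking $\phi(z)=(z/\lambda)^\gamma$ gives Eq.~\eqref{eq:tsallis}. Each $t<r_{\max}$ occurs, with $\lambda^\gamma=\E[\rh-t]_+^\gamma$.

For a general generator and a finitely supported $\mu$, we use the Karush--Kuhn--Tucker conditions. A normalized weight is optimal if and only if, for some $t$ and every $i$ in the support,
\begin{equation}\label{eq:kkt}
\lambda f'(w_i)\ge\rh_i-t,\qquad\text{with equality if }w_i>0 .
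\end{equation}
Here $f'(0)$ denotes the right limit.

\begin{lem}\label{lem:level}
Let $v$ solve Eq.~\eqref{eq:level}, and put $s=1-v>0$ and $q=\mu(\rh>v)$. Then $q\,\Phi(s)\ge1$, and $R^*$ and $R_N^*$ are at least $\min\{s,1\}$. If $s\le1$, then also $R_N^*\ge\E[1-\min\{v,\max_ir_i\}]$.
\end{lem}
\begin{proof}
The first claim follows from $\Phi(\rh-v)\le\Phi(s)\one\{\rh>v\}$. The reward $r^*=\min\{\rh,[v]_+\}$ lies in $[0,1]$ and has $\xi\le[\rh-v]_+$, so it satisfies the error bound. It never exceeds $[v]_+$. If $v\ge0$, its largest value among the $N$ candidates is $\min\{v,\max_ir_i\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}
\paragraph{Part 1: Mixtures.}
Let $\gamma'=1/(\alpha'-1)\ge0$, and read $[z]_+^0$ as $\one\{z>0\}$. The Beta and Gamma integrals give, for $\gamma>\gamma'$,
\begin{align*}
[r-t]_+^\gamma&=\frac1{B(\gamma'+1,\gamma-\gamma')}\int_t^\infty[r-z]_+^{\gamma'}(z-t)^{\gamma-\gamma'-1}\,dz,\\
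e^{r/\lambda}&=\frac1{\lambda^{\gamma'+1}\Gamma(\gamma'+1)}\int_{-\infty}^\infty[r-z]_+^{\gamma'}e^{z/\lambda}\,dz .
\end{align*}
Every weight of order $\alpha$ therefore has the form $w=\int[\rh-z]_+^{\gamma'}k(z)\,dz$ with $k\ge0$. For $z<r_{\max}$, let $Z(z)=\E[\rh-z]_+^{\gamma'}>0$. Then $w_z=[\rh-z]_+^{\gamma'}/Z(z)$ is a weight of order $\alpha'$, and almost surely
\[
w=\int_{z<r_{\max}}w_z\,k(z)Z(z)\,dz .
\]
Taking expectations and using Tonelli's theorem shows that $kZ$ is a probability density. Hence $\E[wr^*]$ is an average of the numbers $\E[w_zr^*]\le V_{\alpha'}$.

\paragraph{Part 2: Concavity is sufficient.}
Let $\phi$ be the inverse of $f'$, extended by zero at and below $f'(0)$ if that limit is finite. If $f'$ is concave, then $\phi$ is nonnegative, nondecreasing and convex. By Eq.~\eqref{eq:kkt}, $w=\phi((\rh-t)/\lambda)$.

Let $z_1<\dots<z_m$ be the distinct scores. Linear interpolation between them gives
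\[
w=a_0+\sum_{j<m}a_j[\rh-z_j]_+,\qquad a_0,\dots,a_{m-1}\ge0 .
\]
So the policy is a mixture of $\mu$ and policies of order $2$. Letting $t\to-\infty$ in Eq.~\eqref{eq:tsallis} shows $J_{r^*}(\mu)\le V_2$. Thus $V_f\le V_2$.

\paragraph{Part 3: Concavity is necessary.}
If $f'$ is not concave, its inverse is not convex. There are then $w_1,w_2,w_3>0$ and $\theta\in(0,1)$ with
\[
f'(w_2)=\theta f'(w_1)+(1-\theta)f'(w_3),\qquad L(w):=w_2-\theta w_1-(1-\theta)w_3>0 .
\]
Add $w_4=\frac12$ and $w_5=2$, and choose a distribution $\mu$ of full support on five responses with $\E w=1$. Set $\rh_i=\frac12+\lambda f'(w_i)$, with $\lambda$ small enough that these scores lie in $[0,1]$. By Eq.~\eqref{eq:kkt}, $w$ is the $f$-regularized weight.

Every weight $\tilde w$ of order $2$ is a convex function of the score, so $L(\tilde w)\le0$. For small $\delta>0$, take
\[
r^*=\tfrac12+\delta\big(-\theta/\mu_1,\ 1/\mu_2,\ -(1-\theta)/\mu_3,\ 0,\ 0\big).
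\]
Any weight $\tilde w$ has true reward $\frac12+\delta L(\tilde w)$. Hence $V_f>\frac12\ge V_2$. \qed

\subsection{Proof of Proposition~\ref{prop:beta}}
Write $\rho$ for the stated constant. Let $M(u)$ be the supremum, over temperatures, of the weight that order $\alpha$ assigns to the score $1-u$.

\paragraph{Part 1: The largest weight.}
We claim that
\begin{equation}\label{eq:M}
u^\beta M(u)\ge\rho\quad(0<u\le1),\qquad \lim_{u\to0}u^\beta M(u)=\rho .
\end{equation}
For $\alpha>1$, put $\sigma=1-t$ and $G=\Gamma(\beta+\gamma+1)/(\Gamma(\beta+1)\Gamma(\gamma+1))$. The Beta integral gives $\E[\sigma-U]_+^\gamma\le\sigma^{\beta+\gamma}/G$, with equality for $\sigma\le1$. So $u^\beta$ times the weight is at least $G(u/\sigma)^\beta[1-u/\sigma]_+^\gamma$, with equality for $\sigma\le1$. The maximum of this expression is $\rho$, attained at $u/\sigma=\beta/(\beta+\gamma)$. For $\sigma>1$ all weights are at most $1/\E(1-U)^\gamma$, so these temperatures do not affect the limit.

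For $\alpha=1$, we have $\E e^{-U/\lambda}\le\Gamma(\beta+1)\lambda^\beta$, and the ratio of the two sides tends to one as $\lambda\to0$. Also $\max_\lambda(u/\lambda)^\beta e^{-u/\lambda}=\beta^\beta e^{-\beta}$. For $\lambda$ bounded away from zero the weights are uniformly bounded. This proves Eq.~\eqref{eq:M}.

\paragraph{Part 2: The constant.}
Weights increase with the score and $r^*\ge0$. Hence, for $0<u\le1$,
\[
V_\alpha\ge M(u)\,\E[r^*\one\{U<u\}]\ge\rho\,\E[r^*\mid U<u].
\]
The supremum over $u$ gives $V_\alpha\ge\rho V_\infty$.

For sharpness, fix $\delta\in(0,1)$ and let $r^*=\one\{\delta^\kappa u\le U<u\}$. Then $V_\infty\ge1-\delta$, while
\begin{equation}\label{eq:band}
V_\alpha\le\int_{\delta^\kappa u}^uM(z)\,\beta z^{\beta-1}\,dz\longrightarrow\rho\log(1/\delta)\qquad(u\to0).
\end{equation}
Letting $\delta\to1$ shows that $\rho$ cannot be increased.

\paragraph{Part 3: The separation.}
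Use the same $r^*$ with $\delta=\kappa<1$. Since $\rho(1,\kappa)\le\sqrt{\kappa/(2\pi)}$, Eq.~\eqref{eq:band} gives $V_1\le\sqrt\kappa\log(1/\kappa)$ for small $u$.

Under the policy of order $2$ with $t=1-u$, the variable $(U/u)^\beta$ has density $(\beta+1)(1-z^\kappa)\le2\log(1/z)$ on $(0,1)$. The true reward is zero only when this variable is below $\kappa$, which has probability at most $2\kappa\log(e/\kappa)$.

Finally, $\|\rh\|_2^2=2/((\beta+1)(\beta+2))\le2\kappa^2$. So $\|\xi\|_2\le\sqrt2\,\kappa+u^{\beta/2}\le2\kappa$ for small $u$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Convexity gives $\Phi(z)/z\le\Phi(y)/y$ for $0<z<y$, so $c_\Phi\le1$. For $L^p$ error, $c_\Phi=\sup_{0<a<1}a^{p-1}(1-a)$, which is the stated value. By the definition of $c_\Phi$,
\begin{equation}\label{eq:key}
\Phi(z)(y-z)\le c_\Phi\,z\,\Phi(y)\qquad\text{for all }y,z\ge0,
\end{equation}
since the left side is nonpositive when $z=0$ or $y\le z$.

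Let $X=[\rh-v]_+\le s$. Wherever the weight $\Phi(X)$ is positive, $r^*\ge v+X-\xi$. Since $\E\Phi(X)=1$,
\begin{equation}\label{eq:mainbound}
\regret(\pi_\Phi)\le s+\E[\Phi(X)(\xi-X)]\le s+c_\Phi\E[X\Phi(\xi)]\le(1+c_\Phi)s .
\end{equation}
Regret is also at most one. By Lemma~\ref{lem:level}, $R(\pi_\Phi)\le(1+c_\Phi)\min\{s,1\}\le(1+c_\Phi)R^*$. \qed

\subsection{Proof of Corollary~\ref{cor:coverage}}
Here $\|X\|_2=\epsilon$. Write $\epsilon_x=\|\xi\|_2$. Since $r^*-v\le X+\xi$, the Cauchy--Schwarz inequality gives $J_{r^*}(\pi^\circ)-v\le(\epsilon+\epsilon_x)\sqrt C$. Equivalently,
\[
s\le\regret(\pi^\circ)+(\epsilon+\epsilon_x)\sqrt C .
\]
Together with Eq.~\eqref{eq:mainbound}, this proves (i).

For (ii), the weight of $\pi$ is at most $s^2/\epsilon^2$ and has mean one, so $\|w\|_2\le s/\epsilon$. Hence
\[
\regret(\pi)\le s+\epsilon_x\|w\|_2\le s\,(1+\epsilon_x/\epsilon)\le(\epsilon+\epsilon_x)^2\sqrt C/\epsilon .
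\]
The average of $(\epsilon+\epsilon_x)^2$ over prompts is at most $4\epsilon^2$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
\paragraph{Part 1: Two test prompts.}
Put $\psi(W)=f'(W)-f'(\frac12)$, and note that $K\ge1$. We prove
\begin{align}
\min\{1,\psi(W)\}&\le8K\,\Phi^{-1}(W)&&(W\ge1),\label{eq:A}\\
\min\{1,\Phi^{-1}(W)\}&\le2K\big(\psi(W)+\Phi^{-1}(1)\big)&&(W\ge2).\label{eq:B}
\end{align}
Consider two responses with masses $m\le\frac12$ and $1-m$, and with scores $1$ and $1-d$, where $0<d\le1$. By Eq.~\eqref{eq:kkt}, $w_1\ge w_2$ and $f'(w_1)-f'(w_2)\le d$, with equality if $w_2>0$.

For Eq.~\eqref{eq:A}, take $m=1/(2W)$ and $d=\min\{1,\psi(W)\}$. If $w_2<\frac12$, then $w_1>W$ and $f'(w_1)-f'(w_2)>d$, a contradiction. So the second response has probability at least $\frac14$, and the regret is at least $d/4$ when $r^*=\rh$. On the other hand, always returning the first response gives $R^*\le\Phi^{-1}(2W)\le2\Phi^{-1}(W)$.

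For Eq.~\eqref{eq:B}, we may assume $\psi(W)\le1$. Take $m=1/W$ and $d=\psi(W)$. If $w_2>\frac12$, then $w_1\le W$ gives $d=f'(w_1)-f'(w_2)<\psi(W)$, a contradiction. So the first response has probability at least $\frac12$. Lowering its reward by $\min\{1,\Phi^{-1}(W)\}$ respects the error bound and causes at least half that much regret. On the other hand, sampling from $\mu$ gives $R^*\le d+\Phi^{-1}(1)$ by Jensen's inequality.

In the range stated in (i), concavity of $\Phi^{-1}$ gives $W\ge4K$. The right side of Eq.~\eqref{eq:A} is below one, which yields the upper bound on $\psi$. Eq.~\eqref{eq:B} gives $\Phi^{-1}(W)\le2K\psi(W)+\frac12\Phi^{-1}(W)$, which yields the lower bound.

\paragraph{Part 2: Lower bounds in (ii).}
Now $\Phi^{-1}(W)=\epsilon W^{1/p}$. Absorbing the temperature into $f$, we have $\psi(W)=\lambda(W^{\alpha-1}-2^{1-\alpha})\asymp\lambda W^{\alpha-1}$ for $W\ge1$. Set
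\[
\lambda_0=\epsilon^{(1+\tau)/2},\qquad K_0=\epsilon^{-\frac12(1-\min\{\tau,1/\tau\})}.
\]

Suppose $\tau\le1$, so that $K_0=\lambda_0/\epsilon=\epsilon^\tau/\lambda_0$.
\begin{itemize}
\item If $\lambda\ge\lambda_0$, Eq.~\eqref{eq:A} at $W=1$ gives $K\gtrsim\lambda_0/\epsilon=K_0$.
\item If $\lambda<\lambda_0$, Eq.~\eqref{eq:B} at $W=\epsilon^{-p}$ gives $1\le2K(\lambda_0\epsilon^{-\tau}+\epsilon)\le4K/K_0$.
\end{itemize}

Suppose $\tau>1$, so that $K_0=\lambda_0^{1/\tau}/\epsilon=(\epsilon/\lambda_0)^{1/\tau}$.
\begin{itemize}
\item If $\lambda\ge\lambda_0$, use Eq.~\eqref{eq:A} at $W=\lambda_0^{-\gamma}$. There $\psi(W)\gtrsim1$ and $\Phi^{-1}(W)=1/K_0$, so $K\gtrsim K_0$.
\item If $\lambda<\lambda_0$, use Eq.~\eqref{eq:B} at $W=2(\epsilon/\lambda_0)^\gamma$. There $\psi(W)\lesssim\epsilon$ and $\min\{1,\Phi^{-1}(W)\}\ge\epsilon K_0$, so $K\gtrsim K_0$.
\end{itemize}

For KL, $\psi(W)=\lambda\log(2W)$. If $\lambda\ge(\epsilon/\log(1/\epsilon))^{1/2}$, use Eq.~\eqref{eq:A} at $W=1$. Otherwise use Eq.~\eqref{eq:B} at $W=\epsilon^{-p}$. Both give $K\gtrsim(\epsilon\log(1/\epsilon))^{-1/2}$.

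\paragraph{Part 3: Upper bound in (ii).}
Take $\lambda=\lambda_0$ and any $(\mu,\rh)$. Let $v,s,q$ be as in Lemma~\ref{lem:level}. We may assume $s<1$, since otherwise $R^*=1$. Then $R^*\ge s$ and $q\ge(\epsilon/s)^p$. In particular, $s\ge\epsilon$.

Let $t$ be the threshold in Eq.~\eqref{eq:tsallis}, and put $\sigma=1-t$. Normalization gives $q[v-t]_+^\gamma\le\lambda^\gamma$, so
\[
\sigma\le s+A,\qquad A:=\lambda(s/\epsilon)^\tau .
\]
The policy is supported on $\{\rh>t\}$ and its weight is at most $(\sigma/\lambda)^\gamma$. By Jensen's inequality, $\E[w\xi]\le(\E[w\xi^p])^{1/p}\le\epsilon(\sigma/\lambda)^{1/\tau}$. Put $B=\epsilon(s/\lambda)^{1/\tau}$ and note that $\epsilon(A/\lambda)^{1/\tau}=s$. Then
\[
R(\pi)\le\min\{1,\sigma\}+\min\{1,\epsilon(\sigma/\lambda)^{1/\tau}\}
\lesssim s+\min\{1,A\}+\min\{1,B\}.
\]
If $\tau\le1$, then $A\le\lambda s/\epsilon=K_0s$ and $\min\{1,B\}\le B^\tau=K_0s$. If $\tau>1$, then $\min\{1,A\}\le A^{1/\tau}=K_0s$ and $B=K_0\,\epsilon(s/\epsilon)^{1/\tau}\le K_0s$. In both cases $R(\pi)\lesssim K_0R^*$.

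\paragraph{Part 4: Power-law tails.}
In this part, constants may also depend on $\kappa$. For small $\epsilon$, Eq.~\eqref{eq:level} and the Beta integral give $s^{\beta+p}\asymp\epsilon^p$. By Eq.~\eqref{eq:mainbound}, $R^*\le2s\to0$. Suppose that $R(\pi)=O(s)$.

Put $\sigma=1-t$ if $\alpha>1$, and $\sigma=\lambda$ if $\alpha=1$. For $\sigma>\frac12$ the weights are uniformly bounded, so $\E[wU]\gtrsim1$. Since $r^*=\rh$ is allowed, this case is excluded for small $\epsilon$.

For $\sigma\le\frac12$, the law of $U/\sigma$ under the policy is $\mathrm{Beta}(\beta,\gamma+1)$ if $\alpha>1$. If $\alpha=1$, it is $\mathrm{Gamma}(\beta)$ conditioned to be at most $1/\sigma$. In both cases $\E[wU]\gtrsim\sigma$ and $\pi(U\le\sigma)\gtrsim1$.

Taking $r^*=\rh$ now gives $\sigma\lesssim s$. Next lower the reward on $\{U\le\sigma\}$ by $\min\{\frac12,\epsilon\sigma^{-\beta/p}\}$. This keeps $r^*$ in $[0,1]$ and respects the error bound, so $\epsilon\sigma^{-\beta/p}\lesssim s\asymp\epsilon s^{-\beta/p}$. Hence $\sigma\asymp s$.

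Normalization gives $\lambda\asymp\sigma^{1+\beta(\alpha-1)}$, and Eq.~\eqref{eq:temp} follows. Its exponent is strictly monotone in $\kappa$ unless $\alpha=1+1/p$. It therefore cannot hold for two different indices with the same $\lambda(\epsilon)$. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}
Concavity of $\Phi^{-1}$ gives $b_\Phi\le2$, and $b_\Phi=2^{1/p}$ for $L^p$ error. If $s\ge1$, then $R_N^*=1$ and there is nothing to prove. Assume $s<1$.

\paragraph{Part 1: The empirical level.}
Let $n$ count the scores above $v$, and put $\bar n=\max\{n,1\}$ and $\zeta=\min\{v,\max_ir_i\}$. At least $\bar n$ scores are $\zeta$ or more, so $\bar n\,\Phi(\zeta-v_N)\le N$. With $D=\Phi^{-1}(N/\bar n)$, this gives
\[
1-v_N\le1-\zeta+D,\qquad X_i:=[r_i-v_N]_+\le s+D .
\]

\paragraph{Part 2: Leaving one candidate out.}
Let $n_i$ count the scores above $v$ among the candidates other than $y_i$. Then $\bar n\ge(n_i+1)/2$, so
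\[
D\le D_i:=\Phi^{-1}\big(2N/(n_i+1)\big),
\]
and $D_i$ is independent of $y_i$. Since $n_i\sim\mathrm{Bin}(N-1,q)$,
\[
\E\frac1{n_i+1}=\frac{1-(1-q)^N}{Nq}\le\frac1{Nq}.
\]
Jensen's inequality and Lemma~\ref{lem:level} give $\E D_i\le\Phi^{-1}(2/q)\le\Phi^{-1}(2\Phi(s))\le b_\Phi s$.

\paragraph{Part 3: The regret.}
Write $\xi_i=\xi(y_i)$. Given the candidates, Eq.~\eqref{eq:key} bounds the regret by
\[
1-v_N+\frac1N\sum_i\Phi(X_i)(\xi_i-X_i)\le1-\zeta+D+\frac{c_\Phi}N\sum_i(s+D_i)\Phi(\xi_i).
\]
Take expectations, using the independence of $D_i$ and $\xi_i$. By Lemma~\ref{lem:level}, both $\E[1-\zeta]$ and $s$ are at most $R_N^*$. The regret is therefore at most
\[
R_N^*+b_\Phi s+c_\Phi(1+b_\Phi)s\le(1+c_\Phi)(1+b_\Phi)R_N^* .
\]
\qed

\end{document}
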